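# The Number of Bellman Evaluations Needed for Smooth Recursive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many evaluations of a fitted Bellman operator are needed to compute its fixed point when the operator has bounded curvature. The class contains Epstein–Zin and risk-sensitive utility, with any averager and any Markov dynamics, but not general maximization over actions. Let $H$ be the effective horizon and let $R$ be the curvature times a bound on the initial error. On large enough grids, the worst-case number of evaluations is $H\log(1+R/H)$, up to a factor polylogarithmic in the horizon, the grid size and the inverse accuracy. The lower bound holds for all randomized algorithms, including parallel ones. In particular, polylogarithmically many evaluations suffice for a fitted Bansal–Yaron model that has a solution and fixed preference exponents with intertemporal elasticity above one. They also suffice for policy evaluation on every finite discounted Markov chain. The algorithm is randomized and uses polynomial arithmetic between evaluations. Its constants are too large for practical use.

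## 1 Introduction

Asset pricing models often combine the preferences of Epstein and Zin (1989) with very patient investors. In Bansal and Yaron (2004), for example, the effective horizon $H$ runs to several hundred periods. Value function iteration needs on the order of $H$ applications of the Bellman operator for each digit of accuracy, and these must be carried out one after another.

Batista (2021) shows that isotone, convex or concave approximation operators keep value function iteration stable in the framework of Ren and Stachurski (2021). He also finds experimentally that momentum can cut the number of iterations in the Bansal–Yaron model almost a hundredfold, and observes that parallel hardware speeds up each iteration without reducing their number. His speed-up relies on parameters tuned by solving the model repeatedly. He suggests raising the discount factor gradually, and leaves open how to obtain the gain at a lower total cost than the standard algorithm. Behind this lies a basic question: how many applications of the Bellman operator does such a model require?

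This paper answers the question for operators of bounded curvature. Let $R$ be the curvature, which is essentially a coefficient of risk aversion, times a bound on the initial error. Up to polylogarithmic factors, the worst-case number of evaluations on large grids is

$$N^*=H\log(1+R/H).$$

Since $N^*\leqslant R$, patience by itself costs almost nothing. In the Bansal–Yaron model with intertemporal elasticity above one, $R$ is of order $\log H$, so the total number of evaluations is polylogarithmic, with all preparation included. No reversibility or mixing is assumed. If one evaluation per node, plus one, can be run in parallel, then order $N^*$ rounds are necessary and sufficient, apart from a doubly logarithmic term in the accuracy.

The main tool is an approximation theorem valid for every discounted Markov chain on $n$ states. At each state, next period's value can be interpolated from the values at $O(\log n)$ states, simultaneously for all bounded rewards. Summed over the entire horizon, the interpolation errors are only $O(\log^2 n)$ times the scale of the value function. The interpolation rules can be learned from a few evaluations, and they make the problem with twice the horizon cheap to solve.

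Three limitations should be kept in mind. We count evaluations, and the remaining arithmetic is polynomial in $n$ rather than linear. The exponent of the logarithm is large, so the sequential algorithm is not a practical substitute for momentum. Finally, maximization is covered only when it preserves bounded curvature, as it does in logit choice and in homothetic portfolio choice.

For additively separable rewards, Goyal and Grand-Clément (2019) obtain a $\sqrt H$ rate with momentum for reversible policy evaluation. They also show that first-order methods, whose iterates are confined to a linear span, cannot beat value iteration in general. Our queries leave that span. De La Vega and Farahmand (2026) reach a count polylogarithmic in $H$ when a surrogate model with error $O(H^{-1}\log H)$ is supplied. Cohen et al. (2017) solve Markov chains in almost linear time by reading the entries of the transition matrix. We use neither a surrogate, nor the entries, nor products with the transpose. For general linear systems, Dereziński, Epperly, and Meyer (2026) show that transpose-free algorithms need $n/2$ products even when the matrix is orthogonal.

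Several ideas are borrowed. The approximation theorem is a randomized form of the Aleksandrov maximum principle, whose discrete version is due to Kuo and Trudinger (1990). It is related to bounds on martingale dimension (Hino 2013) and to harmonic coordinates (Owhadi and Zhang 2007), and its proof uses adaptive sampling as in Deshpande and Varadarajan (2007). Learning interpolation from test vectors is the idea of bootstrap multigrid (Brandt et al. 2011), and Kapralov et al. (2014) combine sketches with a homotopy. Our sketches follow Indyk (2006), Sohler and Woodruff (2011), Song, Woodruff, and Zhong (2017), and Andoni, Krauthgamer, and Onak (2011). Monotone Newton iterations appear in Puterman and Brumelle (1979) and Esparza, Kiefer, and Luttenberger (2010). The lower bound hides one direction per round, as in Nemirovski (1994).

Section 2 collects notation and known facts. Section 3 defines the class of programs and states the main theorem. Section 4 treats linear problems, section 5 treats nonlinear ones, section 6 proves the lower bound, and section 7 concludes.

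## 2 Preliminaries

Vectors in $\mathbb R^n$ are functions on the nodes $1,\dots,n$. Inequalities, products and functions of vectors are taken entry by entry. We write $\|\cdot\|$ for the supremum norm and its induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the $\ell^1$ and Euclidean norms. Row $z$ of a matrix $V$ is $V(z)$. A kernel $K$ is *substochastic* if $K\geqslant0$ and $K1\leqslant1$. The letter $c$ and the symbol $O(\cdot)$ stand for absolute constants.

Arithmetic is exact. Elementary functions, uniform random numbers and singular value decompositions are treated as available at polynomial cost. We use three known results.

**Fact 1** (Stable laws; Samorodnitsky and Taqqu 1994, chapter 1)**.** *If $X$ has independent standard Cauchy entries, then $\langle p,X\rangle$ is distributed as $\|p\|_1$ times a standard Cauchy variable. There is also a continuous distribution on $\mathbb R$, the Landau distribution, with $\mathbb Ee^{-tX}=t^t$ for $t>0$ and $|\mathbb Ee^{\mathrm itX}|=e^{-\pi|t|/2}$ for real $t$.*

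**Fact 2** (Blumer et al. 1989)**.** *With probability at least $1-\delta$, a sample of $c(j+\log(1/\delta))$ independent points from a distribution on $\mathbb R^j$ meets every half-space of probability at least $1/4$.*

**Fact 3** (Awerbuch and Kleinberg 2008)**.** *Given $n$ vectors in a $k$-dimensional space, one can select at most $k$ of them in polynomial time so that each of the $n$ vectors is a combination of the selected ones with coefficients in $[-2,2]$.*

**Lemma 1.** *Let $E$ be a $j$-dimensional space of row vectors. Let $C\in\mathbb R^{n\times m}$ have independent standard Cauchy entries, with $m\geqslant c(j+\log(1/\delta))$. With probability at least $1-\delta$, $\|pC\|\geqslant\|p\|_1$ for all $p\in E$.*

*Proof.* By fact 1, each half-space $\{x:\langle p,x\rangle\geqslant\|p\|_1\}$ has probability at least $1/4$. Membership depends only on the projection of $x$ on $E$, so fact 2 applies. □

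## 3 Fitted Programs with Bounded Curvature

For a substochastic kernel $K$, put $\bar Kf=1+K(f-1)$. This is the expectation of $f$ when the missing mass is sent to a state where $f=1$.

**Definition** (Curvature)**.** An operator $F$ between spaces of bounded measurable functions has *curvature at most* $\theta>0$ if, for each $v$, there is a substochastic kernel $K=K(v)$ such that

$$e^{\kappa(Fu-Fv)}\leqslant\bar K e^{\kappa(u-v)}\qquad\text{for all }u\text{ and for }\kappa=\pm\theta. \tag{1}$$

Thus the response to a change in continuation values lies between its certainty equivalents under risk aversion $\theta$ and $-\theta$. Condition (1) also says that $F$ is concave in both of the coordinates $e^{\theta v}$ and $e^{-\theta v}$. It is a two-sided version of the value concavity of Ren and Stachurski (2021).

Because $\kappa^{-1}\log\bar Ke^{\kappa f}$ increases with $\kappa$, (1) remains true when $\theta$ is increased. It implies that $F$ is isotone. By Hoeffding's lemma, it also implies

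$$\|F(v+f)-Fv-K(v)f\|\leqslant\theta\|f\|^2/2, \tag{2}$$

so $K(v)$ is the derivative of $F$.

**Lemma 2.** *The following operators have curvature at most $\theta$.*

*(a) Compositions of operators with curvature at most $\theta$.*

*(b) Maps $v\mapsto b+Kv$ with $K$ substochastic.*

*(c) Maps $v\mapsto\kappa^{-1}\log(b+\int e^{\kappa v}d\mu)$, where $b\geqslant0$, $\mu$ is a finite nonzero measure and $0<|\kappa|\leqslant\theta$.*

*(d) Functions $F\in C^2(\mathbb R^m)$ whose derivative $K$ is everywhere substochastic and satisfies $|D^2F[f,f]|\leqslant\theta\,(K(f^2)-(Kf)^2)$.*

*(e) Concave functionals $F=\max_aF_a$, where the maximum is attained and each $F_a$ has curvature at most $\theta$.*

*Proof.* For (a), chain the inequalities and multiply the kernels. Part (b) is Jensen's inequality. In (c), the kernel $e^{\kappa v}\mu/(b+\int e^{\kappa v}d\mu)$ gives equality in (1) at the given $\kappa$, and monotonicity in $\kappa$ does the rest.

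For (d), fix $\kappa=\pm\theta$. Put $f=e^{\kappa(u-v)}-1$ and $\phi(t)=\kappa F(v+\kappa^{-1}\log(1+tf))$. With $g=f/(1+tf)$,

$$\phi''+(\phi')^2=\kappa^{-1}D^2F[g,g]-K(g^2)+(Kg)^2\leqslant0.$$

So $e^\phi$ is concave on $[0,1]$, and its tangent inequality at $0$ is (1).

For (e), let $a$ be a maximizer at $v$ and let $K$ be its kernel. The inequality $Fu-Fv\geqslant F_au-F_av$ gives the case $\kappa=-\theta$. For $t>0$, concavity gives

$$Fu-Fv\leqslant\frac{Fv-F(v-t(u-v))}{t}\leqslant\frac{F_av-F_a(v-t(u-v))}{t}.$$

The right side tends to $K(u-v)$ as $t\to0$. Jensen's inequality then gives the case $\kappa=\theta$. □

An averager $A$ (Gordon 1995) extends values at $n$ nodes to the state space by convex combinations. The fitted operator $T:\mathbb R^n\to\mathbb R^n$ applies $A$, applies the Bellman operator, and reads the result at the nodes. By (a) and (b), fitting does not increase curvature.

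**Definition** (Program)**.** Let $H\geqslant2$ and $R=\theta B\geqslant1$. A *$(\theta,B,H)$-program* is an operator $T:\mathbb R^n\to\mathbb R^n$ together with a vector $v_0$ such that:

(A1) $T$ has curvature at most $\theta$.

(A2) $v_0\leqslant Tv_0$, and $T$ has a fixed point $v^*$ with $v_0\leqslant v^*\leqslant v_0+B$.

(A3) $K(v)1\leqslant1-1/H$ whenever $v_0\leqslant v\leqslant v^*$.

Theorem 4 below shows that these conditions determine $v^*$. An algorithm knows $n,\theta,B,H$ and $v_0$. It learns about $T$ only through *evaluations*, each of which returns the vector $Tv$ for a chosen $v\in\mathbb R^n$.

**Example** (Risk-sensitive utility)**.** For $0\leqslant u\leqslant B$, let

$$Tv=(1-\beta)u+\frac\beta\kappa\log\mathbb E\,e^{\kappa Av(x')}.$$

We may take $\theta=|\kappa|$, $v_0=0$ and $H=1/(1-\beta)$. Logit choice with shock scale $1/\theta$ also has curvature at most $\theta$, by (c). Note that $B$ bounds lifetime value. If rewards are scaled so that $B$ grows like $H$, then so does $R$.

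**Example** (Bansal–Yaron)**.** Let $\gamma\neq1$ be risk aversion, let $\psi>1$ be the intertemporal elasticity, and put $\alpha=1-1/\psi$. With $g'$ denoting log consumption growth, the log of utility per unit of consumption is a fixed point of

$$Tv=\frac1\alpha\log\left(1-\beta+\beta e^{\alpha\mathcal Rv}\right),\qquad\mathcal Rv=\frac{1}{1-\gamma}\log\mathbb E\,e^{(1-\gamma)(g'+Av(x'))}.$$

The expectation may be replaced by any quadrature with positive weights. Lemma 2 gives $\theta=\max\{\alpha,|1-\gamma|\}$. Take $v_0=\alpha^{-1}\log(1-\beta)$, so that $Tv\geqslant v_0$ for all $v$.

Suppose that a fixed point $v^*$ exists, and let $H\geqslant3$ bound the wealth–consumption ratio $e^{\alpha(v^*-v_0)}$. Then (A3) holds because $K(v)1=1-e^{-\alpha(Tv-v_0)}$. We may take $B=\alpha^{-1}\log H$, and so $R=(\theta/\alpha)\log H$.

**Example** (Consumption and portfolio choice)**.** Let $\gamma,\psi>1$ and let the state be exogenous. In $\mathcal R$, replace $e^{g'}$ by a gross return that is affine in the portfolio and bounded away from zero and infinity. Maximize over a compact convex set of portfolios. The maximand is jointly concave in the portfolio and $v$, so (e) applies. After optimizing consumption, the operator for log utility per unit of wealth is

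$$Tv=(\psi-1)^{-1}\log\left((1-\beta)^\psi+\beta^\psi e^{(\psi-1)\mathcal Rv}\right).$$

When a fixed point exists, the previous argument gives $\theta=\max\{\gamma-1,\psi-1\}$ and $R=\theta\log H/(\psi-1)$.

We can now state the main result.

**Theorem 1.** *Let $0<\varepsilon\leqslant1/\theta$, $0<\delta<1/2$ and $N^*=H\log(1+R/H)$. Consider the problem of finding $v$ with $\|v-v^*\|\leqslant\varepsilon$ for every $(\theta,B,H)$-program on $n$ nodes.*

*(a) A randomized algorithm succeeds with probability at least $1-\delta$ using at most*

$$c\,N^*\log^c\frac{nH}{\theta\varepsilon\delta}$$

*evaluations. Its arithmetic per evaluation is polynomial in $n$ and in this logarithm.*

*(b) A deterministic algorithm succeeds in $O(N^*+\log\log(20/(\theta\varepsilon)))$ rounds of $n+1$ simultaneous evaluations.*

*(c) Let $Q\geqslant1$ and $n\geqslant cN^*\log(2+QN^*)$. Any randomized algorithm that makes $Q$ evaluations per round and succeeds with probability at least $2/3$ needs at least $\lfloor N^*/96\rfloor$ rounds in the worst case.*

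## 4 Policy Evaluation with Polylogarithmically Many Evaluations

This section solves the linear case. We allow small errors in the evaluations because section 5 obtains them from finite differences.

**Theorem 2.** *Let $H\geqslant2$, let $K\geqslant0$ be an $n\times n$ matrix with $K1\leqslant1-1/H$, and let $0<\xi,\delta<1/2$. Suppose that we can call a fixed map $\hat K$ satisfying $\|\hat Kf-Kf\|\leqslant\nu\|f\|$ for all $f$, where $\nu=(\xi\delta/(nH))^c$. For any given $f$, a randomized algorithm finds $x$ with*

$$\|f-(I-K)x\|\leqslant\xi\|f\|$$

*with probability at least $1-\delta$. It makes at most $c\log^c(nH/(\xi\delta))$ calls, and its arithmetic is polynomial in $n$ and in this logarithm.*

The proof has four parts. We first prove the approximation theorem. We then show how to estimate linear functionals of an unknown value function. Next, we combine the two into an approximate inverse that makes no calls. Finally, we raise the discount factor.

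### 4.1 Interpolation from logarithmically many nodes

Let $M=I-K$ and $G=M^{-1}\geqslant0$. Fix a weight vector $w>0$ and put $\Gamma=G\operatorname{diag}(w)$. For a row vector $a$, define the norm

$$\|a\|_*=\|a\Gamma\|_1=\max_{|r|\leqslant w}|aGr|.$$

Let $k=\lceil\log_2(16n)\rceil$, and set

$$D_y=\min_{|Z|\leqslant k}\ \sum_zK(y,z)\operatorname{dist}_1\big(\Gamma(z),\operatorname{span}\{\Gamma(z'):z'\in Z\}\big).$$

Here $\operatorname{dist}_1$ is the $\ell^1$ distance. It equals the error of the best linear prediction of $(Gr)(z)$ from the values of $Gr$ on $Z$, in the worst case over rewards $|r|\leqslant w$. The trivial bound $D\leqslant Gw$ only gives $\|GD\|\leqslant H\|Gw\|$. The next theorem removes the horizon.

**Theorem 3.** *For every $K\geqslant0$ with row sums below one and every $w>0$, we have $GD\leqslant ck^2\,Gw$.*

*Proof.* Let $X$ have independent Landau entries, and put

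$$s=w\,(X+\log(8n)),\qquad u=G\big(D/(4k)-s\big).$$

Since $\mathbb Ee^{-X_y}=1$, Markov's inequality shows that $s\geqslant0$ with probability at least $7/8$. Let $E_y$ be the event

$$\sum_zK(y,z)\,|u(y)-u(z)|<D_y/(4k).$$

*Step 1: if $s\geqslant0$ and no $E_y$ occurs, then $u\leqslant0$.*

Suppose that $u$ has a positive maximum at $y$. Since $(K1)(y)<1$,

$$\sum_zK(y,z)|u(y)-u(z)|<(Mu)(y)=D_y/(4k)-s_y\leqslant D_y/(4k).$$

So $E_y$ occurs.

*Step 2: $\mathbb P(E_y)\leqslant1/(8n)$.*

The event is empty if $D_y=0$, so assume $D_y>0$. Put $j=k-1$. Independently of $X$, draw nodes $z_1,\dots,z_j$ as follows. Let $d_i(z)$ be the $\ell^1$ distance from $\Gamma(z)$ to the span of $\Gamma(y),\Gamma(z_1),\dots,\Gamma(z_{i-1})$. Draw $z_i$ with probability proportional to $K(y,z)d_i(z)$. The normalizing sum is at least $D_y$. Write $d_i=d_i(z_i)>0$, and let $E'$ be the event

$$|u(y)-u(z_i)|\leqslant d_i/(2k)\qquad\text{for all }i\leqslant j.$$

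First condition on a value of $X$ in $E_y$. Given the earlier draws, $|u(y)-u(z_i)|/d_i$ has mean at most $1/(4k)$. Each of the $j$ inequalities therefore has conditional probability at least $1/2$. Hence $\mathbb P(E')\geqslant2^{-j}\mathbb P(E_y)$.

Now condition on the nodes instead. Put $p_i=\Gamma(z_i)-\Gamma(y)$. The vector $(u(y)-u(z_i))_i$ is a constant plus $(\langle p_i,X\rangle)_i$. By fact 1, its characteristic function has modulus $\exp(-\frac\pi2\|\sum_it_ip_i\|_1)$. Fourier inversion bounds its density by

$$(2\pi)^{-j}\int e^{-\frac\pi2\|\sum_it_ip_i\|_1}\,dt=\pi^{-2j}\,j!\,\operatorname{vol}(U_j),$$

where $U_i=\{t\in\mathbb R^i:\|\sum_{l\leqslant i}t_lp_l\|_1\leqslant1\}$.

On $U_i$ we have $|t_i|\leqslant1/d_i$. The set $U_i$ is convex and symmetric, so by the Brunn–Minkowski inequality its largest section at fixed $t_i$ is the central one, which is $U_{i-1}$. Thus $\operatorname{vol}(U_j)\leqslant\prod_i(2/d_i)$.

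The box that defines $E'$ has volume $\prod_i(d_i/k)$. Therefore

$$\mathbb P(E')\leqslant j!\left(\frac{2}{\pi^2k}\right)^j\leqslant4^{-j}.$$

Comparing the two bounds gives $\mathbb P(E_y)\leqslant2^{-j}\leqslant1/(8n)$.

*Step 3: conclusion.*

By steps 1 and 2, $GD\leqslant4k\,Gs$ with probability at least $3/4$. Fix a node $x$, and let $p=\Gamma(x)/(Gw)(x)$, which is a probability vector. Then

$$(Gs)(x)=(Gw)(x)\big(\langle p,X\rangle+\log(8n)\big).$$

The Laplace transform in fact 1 shows that $\langle p,X\rangle$ is distributed as a Landau variable plus the entropy of $p$. The entropy is at most $\log n$. Hence $(Gs)(x)\leqslant ck\,(Gw)(x)$ with probability at least $1/2$. The two events intersect, which proves the deterministic inequality at $x$. □

### 4.2 Estimating linear functionals

The next lemma is a form of precision sampling. We include a proof because we need it to tolerate arbitrary small perturbations.

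**Lemma 3.** *Let $0<\eta,\delta_0<1/2$ and $\tau=\eta^3/25600$. There is a random matrix $S$, called a sketch, with $n$ rows, $(\eta^{-1}\log(n/\delta_0))^{O(1)}$ columns and entries bounded by $20n$. There is also a polynomial-time estimator with the following property. Fix $p$ and $g$ with $\|p\|_1\leqslant1$ and $\|g\|\leqslant1$. With probability at least $1-\delta_0$, for every $b$ with $\|b-pS\|\leqslant\tau$, the estimate computed from $(S,b,g)$ is within $\eta$ of $\langle p,g\rangle$.*

*Proof.* It suffices to succeed with probability $3/4$ and take the median of $O(\log(1/\delta_0))$ independent copies. Put $t=\eta^2/80$ and $\zeta=\eta/160$, so that $\tau=\zeta t/2$.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $Y_j=p_j/U_j$. Let $\Omega$ be an $n\times q$ matrix of independent random signs, with $q=\lceil c\,\eta^{-6}\log^3(20n)\rceil$. Each of the following conditions fails with probability at most $1/20$:

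1. $U_j\geqslant1/(20n)$ for all $j$.
2. $\sum_j|Y_j|\,1\{U_j\geqslant1/(20n)\}\leqslant20\log(20n)$.
3. $|\langle\Omega(i),\Omega(j)\rangle|/q\leqslant\zeta t/(40\log(20n))$ for all $i\neq j$.

These bounds follow from a union bound, Markov's inequality and Hoeffding's inequality, respectively. Set $S=\operatorname{diag}(1/U)\Omega$ if condition 1 holds, and $S=0$ otherwise. When all three hold, $\hat Y_j=\langle b,\Omega(j)\rangle/q$ satisfies $|\hat Y_j-Y_j|\leqslant\zeta t$.

Define the odd, nondecreasing functions

$$h_j(Y)=\operatorname{sign}(Y)\max\{t,U_j|Y|\}\,1\{|Y|\geqslant t\}.$$

The estimate is $\sum_jg_jh_j(\hat Y_j)$. For any real $x$, the variable $h_j(x/U_j)$ has mean $x$ and variance at most $t|x|$. By Chebyshev's inequality, $\sum_jg_jh_j(Y_j)$ is within $\eta/2$ of $\langle p,g\rangle$, except with probability $1/20$.

If $|Y_j|<t/2$, then $h_j(\hat Y_j)=h_j(Y_j)=0$. Otherwise $\hat Y_j/Y_j\in[1-2\zeta,1+2\zeta]$. In both cases,

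$$|h_j(\hat Y_j)-h_j(Y_j)|\leqslant h_j((1+2\zeta)|Y_j|)-h_j((1-2\zeta)|Y_j|).$$

The right side does not depend on $b$, and its sum over $j$ has mean at most $4\zeta$. That sum exceeds $\eta/2$ with probability at most $1/20$. The five failure probabilities add up to $1/4$. □

### 4.3 An approximate inverse

Put $\Lambda=c_0\log(nH/(\xi\delta))$ and $\delta_0=e^{-\Lambda}$, where the absolute constant $c_0$ will be chosen last. Assume that $w\geqslant1/2$ and $\|Gw\|\leqslant H$, and that $\nu\leqslant e^{-c\Lambda}$ with $c$ large enough.

We apply lemma 3 with a value $\eta=\Lambda^{-O(1)}$ that is fixed in the proof below. Say that a matrix $V$ *solves for* $C$ if

$$|(MV)(y,i)-w_yC(y,i)|\leqslant\tau w_y\qquad\text{for all }y,i.$$

In that case, for every row vector $a$,

$$\|aV-a\Gamma C\|\leqslant\tau\|a\|_*. \tag{3}$$

**Lemma 4.** *There is a procedure in two parts, each with polynomial arithmetic.*

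*(a) The preparation draws $\Lambda^{O(1)}$ Cauchy vectors, is given vectors that solve for them, calls $\hat K$ a further $\Lambda^{O(1)}$ times, and returns $\rho\geqslant0$. It succeeds except with probability $O(\Lambda\delta_0)$, and on success $G\rho\leqslant Gw/8$.*

*(b) Fix a successful preparation and a vector $r$ with $|r|\leqslant w$, and draw an independent sketch $S$. Except with probability $n^2(k+1)\delta_0$, the following holds for every $W$ that solves for $S$. From $(S,W,r)$, and without calling $\hat K$, the procedure computes $d$ with $|r-Md|\leqslant\rho$.*

*Proof.* The preparation consists of $O(\Lambda)$ trials with independent Cauchy matrices. Steps 1 to 3 describe one trial.

*Step 1: coordinates.*

Draw a Cauchy matrix $C$ with $m=\lceil ck\Lambda\rceil$ columns, and obtain $V$ that solves for it. Apply lemma 1 to the vectors $a\Gamma$, separately for each of the at most $n^{k+1}$ possible supports of $a$. Together with (3), this shows that, except with probability $\delta_0$,

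$$\|a\|_*\leqslant2\|aV\|_2\qquad\text{whenever }a\text{ has at most }k+1\text{ nonzero entries.} \tag{4}$$

Next draw a Cauchy matrix $C'$ with $m'=\lceil cm\rceil$ columns, and put

$$J_y=\sum_zK(y,z)\,C'(z)^\top V(z).$$

By lemma 1 again, except with probability $\delta_0$,

$$\sum_zK(y,z)|V(z)x|\leqslant\|J_yx\|_2\qquad\text{for all }y\text{ and all }x\in\mathbb R^m. \tag{5}$$

One call, on the product of a column of $C'$ and a column of $V$, gives one entry of $J_y$ for all $y$ at once. Except with probability $\delta_0$, all entries of $C$, $C'$ and $V$ are at most $e^{O(\Lambda)}$ in absolute value. So $mm'$ calls give matrices $\hat J_y$ within $1/2\leqslant w_y$ of $J_y$ in spectral norm.

*Step 2: each row of $M$ is a combination of sparse vectors with known supports.*

Fix $y$. Let $\sigma_y$ be the $(k+1)$th singular value of $\hat J_y$. Let $q_z$ be the projection of $V(z)$ on the first $k$ right singular vectors, and put $e_z=\|V(z)-q_z\|_2+w_y$. Summing (5) over the remaining right singular vectors gives

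$$\sum_zK(y,z)e_z\leqslant m(\sigma_y+w_y)+w_y.$$

Apply fact 3 to the vectors $q_z/e_z$. This gives a set $Z_y$ of at most $k$ nodes, and coefficients $|t_{zz'}|\leqslant2$, with $q_z/e_z=\sum_{z'\in Z_y}t_{zz'}q_{z'}/e_{z'}$. Writing $1_z$ for a unit row vector, define

$$a_z=1_z-\sum_{z'\in Z_y}t_{zz'}\frac{e_z}{e_{z'}}1_{z'},\qquad a_0=M(y)+\sum_zK(y,z)a_z.$$

Then $a_z$ is supported on $Z_y\cup\{z\}$, and $a_0$ is supported on $Z_y\cup\{y\}$. The projections cancel in $a_zV$, so $\|a_zV\|_2\leqslant(2k+1)e_z$. Also $\|M(y)V\|_2\leqslant w_y(\|C(y)\|_1+m)$. Hence

$$M(y)=a_0-\sum_zK(y,z)a_z,\qquad\|a_0V\|_2+\sum_zK(y,z)\|a_zV\|_2\leqslant\mu_y, \tag{6}$$

where

$$\mu_y=w_y\|C(y)\|_1+20km(\sigma_y+w_y).$$

The procedure knows $Z_y$ and $\mu_y$. It does not need the coefficients $K(y,z)$ or the vector $a_0$.

*Step 3: with probability at least $1/2$, $\mu_y\leqslant O(\Lambda^9)(D_y+w_y)$.*

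Take a minimizing set in the definition of $D_y$. It gives row vectors $b_z$ with $\sum_zK(y,z)\|b_z\|_*=D_y$, such that all the vectors $b_z-1_z$ are supported on the same $k$ nodes. So $J_y$ differs from $\sum_zK(y,z)C'(z)^\top b_zV$ by a matrix of rank at most $k$. Using (3),

$$\sigma_y\leqslant w_y+\sum_zK(y,z)\,\|C'(z)\|_1\big(\|b_z\Gamma C\|_1+m\|b_z\|_*\big).$$

The entries of $C'$, of $C(y)$, and of $b_z\Gamma C/\|b_z\|_*$ for $b_z\ne0$ are standard Cauchy. With probability at least $0.98$, none exceeds $100n(m+m')$ in absolute value. Truncated at this level, each has absolute mean $O(\Lambda)$. Since $C$ and $C'$ are independent, Markov's inequality gives

$$\sigma_y\leqslant w_y+O(mm'\Lambda^2)D_y,\qquad\|C(y)\|_1=O(m\Lambda)$$

on an event of probability at least $1/2$ that depends only on $C$ and $C'$. As $k=O(\Lambda)$ and $m,m'=O(\Lambda^2)$, the claim follows.

*Step 4: the vector $\rho$.*

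For each $y$, keep the trial with the smallest $\mu_y$. Except with probability $\delta_0$, the bound in step 3 then holds at every node. Call the preparation successful if none of the exceptional events above occurs. On success, theorem 3 gives $G\mu\leqslant c_1\Lambda^{11}Gw$ for an absolute constant $c_1$. Set

$$\eta=\big(48c_1\Lambda^{11}\sqrt{k+1}\big)^{-1},\qquad\rho=6\eta\sqrt{k+1}\,\mu.$$

This proves (a).

*Step 5: inversion.*

For each pair $(y,z)$, consider the row vectors supported on $Z_y\cup\{z\}$. Choose a basis of this space whose images under $a\mapsto aV$ are orthonormal, using the matrix $V$ kept for $y$. This is possible by (4). Let $\mathcal D$ be the union of these bases. It has at most $n^2(k+1)$ elements, and each satisfies $\|a\|_*\leqslant2$.

For $a\in\mathcal D$, apply lemma 3 with $p=a\Gamma/2$, $g=r/w$ and $b=aW/2$. By (3), $\|b-pS\|\leqslant\tau$. Outside the stated exceptional event, we obtain numbers $\hat a$ with $|\hat a-aGr|\leqslant2\eta$. Now find $d$ such that

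$$|ad-\hat a|\leqslant4\eta\qquad\text{for all }a\in\mathcal D.$$

Since $a=(aG)M$ and $w\geqslant1/2$, we have $\|a\|_1\leqslant4\|a\|_*\leqslant8$. So every $d$ within $\eta/4$ of $Gr$ is feasible. As $\|Gr\|\leqslant H$, the ellipsoid method finds a feasible point with polynomial arithmetic.

Any feasible $d$ satisfies $|a(d-Gr)|\leqslant6\eta$ on $\mathcal D$. By orthonormality, every $a$ supported on $Z_y\cup\{z\}$ then satisfies

$$|a(d-Gr)|\leqslant6\eta\sqrt{k+1}\,\|aV\|_2.$$

Inserting this in (6) gives $|M(y)(d-Gr)|\leqslant\rho_y$. This proves (b). □

### 4.4 Raising the discount factor

*Proof of theorem 2.* Let $P=K/(1-1/H)$, which is substochastic. Put

$$\lambda_j=\max\{2^{-j},1/H\},\qquad M_j=I-(1-\lambda_j)P,\qquad G_j=M_j^{-1}.$$

Then $M_0=I$, and $M_j=I-K$ for $j=\lceil\log_2H\rceil$. Moreover $\|G_j\|\leqslant1/\lambda_j$ and $\|M_j-M_{j+1}\|\leqslant\lambda_j/2$. One call to $\hat K$ gives a product $\hat M_jd$ within $\nu\|d\|$ of $M_jd$.

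Let $\ell=\lceil c\Lambda\rceil$. Stage $j$ uses $\ell$ copies of a solver for $M_j$ to build $\ell$ copies of a solver for $M_{j+1}$. The solver for $M_0$ is the identity. In steps 1 and 2 we assume that no exceptional event occurs.

*Step 1: construction.*

Start from $w_0=1$. For $i=0,\dots,\ell-1$, do the following, using only copy $i$ of the solver for $M_j$.

1. Run the preparation of lemma 4 for $M_j$ and $w_i$, obtaining $\rho_i$.
2. Draw independent sketches $S_{i,0},\dots,S_{i,\ell-1}$, and compute matrices $W_{i,h}$ that solve for them.
3. Set $w_{i+1}=\frac43(\rho_i+\frac58)$.

Each column is solved in a separate run, and runs do not alter stored data. The weights are at least $1/2$. By induction,

$$\|G_jw_{i+1}\|\leqslant\tfrac43\left(\tfrac18+\tfrac58\right)\lambda_j^{-1}=\lambda_j^{-1}\leqslant H.$$

So lemma 4 applies at each $i$, and $w_i\leqslant G_jw_i\leqslant H$. Algorithm 1 is copy $h$ of the new solver.

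> **Algorithm 1** Solver for $M_{j+1}x=f$, copy $h$
>
> **Input:** A vector $f\neq0$
>
> Set $r_0=f/\|f\|$.
>
> **for** $i=0,\dots,\ell-1$ **do**
>
> &emsp;Compute $d_i$ from $(S_{i,h},W_{i,h},r_i)$ by lemma 4(b).
>
> &emsp;$r_{i+1}\leftarrow\frac43(r_i-\hat M_{j+1}d_i)$
>
> Return $x=\|f\|\sum_i(3/4)^id_i$.

*Step 2: accuracy.*

Suppose that $|r_i|\leqslant w_i$, as is true for $i=0$. Then $|r_i-M_jd_i|\leqslant\rho_i$, and so

$$\|d_i\|\leqslant\|G_j(w_i+\rho_i)\|\leqslant9/(8\lambda_j).$$

Replacing $M_j$ by $M_{j+1}$ changes the residual by at most $9/16$. The error of the call changes it by at most $2\nu H\leqslant1/16$. Hence $|r_{i+1}|\leqslant w_{i+1}$. Telescoping gives

$$\|f-M_{j+1}x\|\leqslant\big((3/4)^\ell H+8\nu H\big)\|f\|.$$

The right-hand sides needed in the next stage have norm $e^{O(\Lambda)}$, and their residuals must be at most $\tau/2$. Large enough constants in $\ell$ and $\nu$ ensure this, and also make the last bound at most $\xi\|f\|$.

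*Step 3: probability.*

Sketches are reused, so we must check the independence required by lemma 4(b). The sketch $S_{i,h}$ of stage $j$ affects nothing in that stage except $W_{i,h}$. It is used only in iteration $i$ of runs of copy $h$.

The input of such a run depends on fresh random vectors and on the weight $w_h$ of stage $j+1$. That weight was computed with copies $0,\dots,h-1$. Within the run, $r_i$ is computed using only the pairs $(S_{i',h},W_{i',h})$ with $i'<i$. Since $\hat K$ is a fixed map, $r_i$ and the preparation are jointly independent of $S_{i,h}$. The same holds for the final run, whose input is the given $f$.

We may therefore take a union bound over the first preparation or inversion that fails. The failure probability is at most $n^2\Lambda^{O(1)}e^{-\Lambda}$, which is below $\delta$ for large $c_0$.

*Step 4: cost.*

Each stage makes $\Lambda^{O(1)}$ runs and $\Lambda^{O(1)}$ other calls. A run makes $\ell$ calls and never invokes an earlier solver. The costs of the $\lceil\log_2H\rceil$ stages therefore add up to $\Lambda^{O(1)}$. □

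**Remark.** *Once the stages are complete, a further right-hand side chosen independently of the sketches costs only $O(\Lambda)$ calls.*

## 5 Value Function Iteration with Newton Steps

We now reduce a program to a sequence of linear problems by applying Newton's method in the coordinate $e^{-\theta v}$. Call $v$ *admissible* if $v_0\leqslant v\leqslant v^*$ and $v\leqslant Tv$. For such $v$, put

$$q=e^{-\theta(Tv-v)}\in(0,1]^n,\qquad K_q=\operatorname{diag}(q)K(v),\qquad\omega(v)=1-e^{-\theta\|v^*-v\|}.$$

By (A3), $K_q1\leqslant1-1/H$.

> **Algorithm 2** Newton step
>
> **Input:** An admissible $v$ and a tolerance $\xi\geqslant0$
>
> Find $x$ with $\|(I-K_q)x-(1-q)\|\leqslant\xi/(2H)$.
>
> $\tilde b\leftarrow\min\{1,\,1-x+\xi/2\}$
>
> Return $v^+=v-\theta^{-1}\log\tilde b$.

**Theorem 4.** *For a $(\theta,B,H)$-program and an admissible $v$, the vector $v^+$ is well defined and admissible, and*

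$$1-\omega(v^+)\geqslant(1-2\xi)\big(1-\omega(v)^2\big).$$

*In particular, exact steps satisfy $\omega(v^+)\leqslant\omega(v)^2$, whatever the horizon and the initial error.*

*Proof.* Write $K=K(v)$. The map $f\mapsto q\bar Kf$ is an isotone contraction. Let $b$ be its fixed point, so that $(I-K_q)(1-b)=1-q$. Any $f$ with $f\leqslant q\bar Kf$ lies below $b$, and any $f$ with $f\geqslant q\bar Kf$ lies above $b$.

Put $a=e^{\theta(v^*-v)}$. Taking $u=v^*$ in (1) gives

$$qa\leqslant\bar Ka,\qquad1/a\leqslant q\bar K(1/a). \tag{7}$$

*Step 1: $v^+$ is admissible.*

Both $1$ and $1-x+\xi/2$ satisfy $f\geqslant q\bar Kf$. For the second, this follows from the residual bound and $(I-K_q)1\geqslant1/H$. Their minimum $\tilde b$ therefore satisfies it too. Also $\|1-x-b\|\leqslant\xi/2$. With the second inequality in (7), we get

$$1/a\leqslant b\leqslant\tilde b\leqslant\min\{1,b+\xi\}.$$

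Hence $v\leqslant v^+\leqslant v^*$. Taking $u=v^+$ and $\kappa=-\theta$ in (1),

$$e^{-\theta(Tv^+-Tv)}\leqslant\bar K\tilde b\leqslant\tilde b/q=e^{-\theta(v^+-Tv)}.$$

So $v^+\leqslant Tv^+$.

*Step 2: the error bound.*

Let $\bar a=\|a\|$ and $f=(2\bar a-a)/(2\bar a-1)$. By the first inequality in (7),

$$q\bar Kf\leqslant\frac{q(2\bar a-qa)}{2\bar a-1}\leqslant f.$$

The last inequality is equivalent to $a(1-q^2)\leqslant2\bar a(1-q)$, which holds because $q\leqslant1$. Thus $b\leqslant f$, and

$$e^{\theta(v^*-v^+)}=a\tilde b\leqslant\frac{a(2\bar a-a)}{2\bar a-1}+\bar a\xi\leqslant(1+2\xi)\frac{\bar a^2}{2\bar a-1}.$$

Since $(2\bar a-1)/\bar a^2=1-\omega(v)^2$, the claim follows. □

*Proof of theorem 1(a) and (b).* First apply $T$ to $v_0$ a total of $\lceil N^*\rceil$ times. The iterates are admissible because $T$ is isotone. By (A3) and the mean value theorem, each application multiplies the error by at most $1-1/H$. Afterwards,

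$$\theta\|v^*-v\|\leqslant\frac{R}{1+R/H}\leqslant\min\{H,N^*\}.$$

Now take Newton steps with $\xi=\theta\varepsilon/20\leqslant1/20$. While $\omega\geqslant1/2$, each step multiplies $1-\omega$ by at least $1.35$. So $O(\min\{H,N^*\})$ steps give $\omega\leqslant1/2$, and one more gives $2\omega\leqslant0.7$. From then on,

$$2\omega(v^+)\leqslant\max\{(2\omega(v))^2,8\xi\}.$$

After $O(\log\log(1/\xi))$ further steps, $\omega\leqslant4\xi$. Then $\|v^*-v\|\leqslant2\omega/\theta\leqslant\varepsilon$.

It remains to solve the linear systems. For $f\neq0$ and $h=2\nu/(\theta\|f\|)$, inequality (2) shows that $q\,(T(v+hf)-Tv)/h$ is within $\nu\|f\|$ of $K_qf$.

For (a), use this map in theorem 2, with accuracy $\xi/(2H)$ and with $\delta$ divided by the number of Newton steps. That number is $O(H+\log\log(1/\xi))$, so each step costs at most $c\log^c(nH/(\theta\varepsilon\delta))$ evaluations.

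For (b), evaluate $T$ at $v$ and at its $n$ coordinate perturbations in a single round. This gives $K_q$ to within $n\nu$ in norm. For small enough $\nu$, solving the resulting system directly meets the tolerance of algorithm 2. □

## 6 Lower Bound

The hard programs consist of layers. Each layer carries a hidden pattern of signs, which shows up in an evaluation only if the query already matches the pattern of the layer below.

*Proof of theorem 1(c).* After rescaling values, we may assume $\theta=4$, $B=R/4$ and $\varepsilon\leqslant1/4$. Put $\beta=1-1/H$ and $L=\lfloor N^*/96\rfloor-1$. We assume $L\geqslant0$ and show that $L$ rounds are not enough.

*Step 1: certainty equivalents with curvature at most $4$.*

Let $\sigma(t)=1/(1+\frac23e^{-t})$. Then $\sigma(0)=3/5$ and $|\sigma''|\leqslant\sigma'\leqslant1/4$. Let $\chi$ be a $C^2$ function with $\chi=0$ on $(-\infty,0.1]$, $\chi'=1/2$ on $[0.2,\infty)$ and $0\leqslant\chi''\leqslant6$. For $s\in\{-1,1\}^m$, and also for $s=0$, define

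$$\Psi_s(v)=\frac1m\sum_j\sigma(v_j)+\chi\Big(\frac1m\sum_js_j\sigma(v_j)\Big).$$

We have $\partial_j\Psi_s\geqslant\sigma'(v_j)/(2m)>0$. So the equation $\Psi_s(v-t1)=3/5$ has a unique solution $t=\Phi_s(v)$.

The terms of $D^2\Psi_s[f,f]$ that contain $\sigma''$ add up to at most $D\Psi_s[f^2]$ in absolute value. By the Cauchy–Schwarz inequality, the term that contains $\chi''$ is at most $3D\Psi_s[f^2]$. Implicit differentiation gives

$$K=D\Phi_s=\frac{D\Psi_s}{D\Psi_s[1]},\qquad D^2\Phi_s[f,f]=\frac{D^2\Psi_s[f-Kf,f-Kf]}{D\Psi_s[1]}.$$

By lemma 2(d), $\Phi_s$ has curvature at most $4$.

*Step 2: a random pattern is invisible.*

Fix $v$ and let $s$ be uniform on $\{-1,1\}^m$. By Hoeffding's inequality, $m^{-1}\sum_js_j\sigma(v_j-\Phi_0(v))<0.1$ except with probability $e^{-m/200}$. In that case $\Phi_s(v)=\Phi_0(v)$.

*Step 3: a matching query reveals the pattern.*

Call $s$ *balanced* if its share of positive signs lies in $[0.49,0.51]$. For balanced $s$, we have $\Phi_s(t1)=\Phi_0(t1)=t$.

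Suppose that $s$ is balanced, and that $v$ equals $v_+$ on its positive signs and $v_-$ on its negative signs, with $v_+-v_-\geqslant12$. Take $t\in[v_-+6,v_+-6]$. Since $\sigma(6)\geqslant0.99$ and $\sigma(-6)\leqslant0.01$, the first average in $\Psi_s(v-t1)$ lies in $[0.48,0.52]$, and the second is at least $0.47$. As $\chi(0.47)\geqslant0.135$,

$$\Psi_0(v-t1)<3/5<\Psi_s(v-t1).$$

Therefore $\Phi_s(v)-\Phi_0(v)\geqslant v_+-v_--12$.

*Step 4: the program.*

Use layers $0,\dots,L$ of $m$ nodes each, with independent uniform patterns $s^0,\dots,s^L$. Write $v^i$ for the restriction of $v$ to layer $i$. On layer $0$, let $(Tv)^0_j=B$ if $s^0_j=1$, and $0$ otherwise. For $i\geqslant1$, let

$$(Tv)^i_j=\begin{cases}\beta\,\Phi_{s^{i-1}}(v^{i-1})&\text{if }s^i_j=1,\\ \beta\,\Phi_0(v^{i-1})&\text{if }s^i_j=-1.\end{cases}$$

On any unused nodes, let $Tv=0$. If all patterns are balanced, $T$ is a $\beta$-contraction that maps $[0,B]^n$ into itself. With $v_0=0$, it is a $(4,B,H)$-program.

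On layer $i$, the fixed point takes one value on the positive signs and another on the negative signs. Let $\Delta_i$ be their difference, so that $\Delta_0=B$. If $\Delta_i\geqslant12$, step 3 gives $\Delta_{i+1}\geqslant\beta(\Delta_i-12)$, and hence

$$\Delta_{i+1}+12H\geqslant\beta(\Delta_i+12H).$$

By concavity of the logarithm, $2(L+1)/H\leqslant\log(1+R/(48H))$. Since $\beta\geqslant e^{-2/H}$,

$$\beta^L(B+12H)\geqslant12He^{2/H}\geqslant12H+12.$$

By induction, $\Delta_i\geqslant12$ for all $i\leqslant L$. So, given balanced $s^0,\dots,s^{L-1}$, an output can be $\varepsilon$-accurate for at most one value of $s^L$.

*Step 5: each round reveals one layer.*

Let $T_r$ be the operator obtained from $T$ by using $\beta\Phi_0$ at all nodes of the layers $i\geqslant r$. It depends only on $s^0,\dots,s^{r-1}$. Consider a simulated run in which round $r$ is answered with $T_r$, for $r=1,\dots,L$.

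The queries of round $r$ are independent of $s^{r-1},\dots,s^L$. By step 2, all answers agree with those of $T$, except with probability $L^2Qe^{-m/200}$. The simulated output is independent of $s^L$. Some pattern is unbalanced with probability at most $2(L+1)e^{-m/5000}$. So the true run succeeds with probability at most

$$2^{-m}+L^2Qe^{-m/200}+2(L+1)e^{-m/5000}.$$

For $m=\lceil c\log(2+QN^*)\rceil$, each term is at most $0.1$. An algorithm that succeeded with probability $2/3$ on every program would succeed here with probability at least $0.6$. This is a contradiction. □

**Remark.** *In the coordinate $e^{\theta v}$, these operators are isotone and concave. They map the order interval $[e^{-\theta},e^{\theta B}]$ into itself and strictly raise its lower end. They are therefore concave operators of the kind studied by Batista (2021). When $\varepsilon=1/\theta$ and $R\geqslant H^2$, ordinary value function iteration uses $O(H\log R)=O(N^*)$ evaluations, so it is optimal in the worst case up to a constant. The lower bound concerns the whole class, and does not assert that Epstein–Zin utility itself is this hard.*

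## 7 Conclusion

For fitted Bellman operators of bounded curvature on large grids, the worst-case number of evaluations is $H\log(1+R/H)$ up to polylogarithmic factors, and moderate parallelism does not lower the number of rounds below this order. A long horizon is costly only when $R$ is also large. For policy evaluation, and for the long-run risk and portfolio models of section 3, polylogarithmically many evaluations suffice.

The Newton step of section 5 is simple to use with any linear solver. The linear solver of section 4 is not yet practical. It remains open whether its number of evaluations can be achieved with a small exponent and nearly linear arithmetic.
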